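# Split, Superpose, and Control Distributional Uncertainty: An Approximate Separation Principle for Linear Systems with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Optimal Transport ambiguity set of noise trajectories has a center and a radius. Setting the radius to zero gives a stochastic control problem, and collapsing the center to a point gives a robust one. We show that these two problems approximately determine the distributionally robust one. We consider linear systems with measured disturbances, convex costs, a quadratic transportation cost, and an i.i.d. center that is finitely supported or isotropic Gaussian. The optimal worst-case cost is at least the larger of the stochastic and robust optima. We prove that it is also at most the larger of the two, once the noise is scaled by $\alpha$ and the radius by $\beta^2$, with $\alpha,\beta$ independent of the system, the cost, and the horizon. These factors are absolute constants for Gaussian centers and depend only on a condition number for finitely supported ones. For a symmetric center with $n$ atoms of norm at most $R$ and radius $\varepsilon$ per step, one can take $\alpha=O(\log\Phi/\log\log\Phi)$ and $\beta$ polylogarithmic in $n\Phi$, where $\Phi=R/\sqrt\varepsilon$, in any dimension. For polylogarithmic $\beta$, this order of $\alpha$ is optimal in the worst case. We apply the results to control with an unknown radius and to risk-constrained trajectory planning.

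## I. Introduction

A controller designed from noise samples faces two requirements. It should perform well if the samples are representative, and it should degrade slowly if they are not. Optimal Transport (OT) ambiguity sets combine both in one worst-case criterion.

Aolaritei, Lanzetti, and Dörfler [1] capture the noise of a linear system over $T$ steps by the OT ball of radius $T\varepsilon$ around the product $\widehat{\mathbb P}^{\otimes T}$ of the empirical distribution; see also [2]. They propagate this ball through affine feedback and describe how the controller acts on its center and on its shape. It is then natural to ask what the best causal controller can achieve, and whether handling the center conflicts with handling the radius.

Optimal controllers are known in special cases. Affine policies are optimal for quadratic costs with stagewise ambiguity [3], [4] or with one ball around an elliptical center [5], and for certain structured constrained problems [6]. For linear controllers and quadratic criteria, simultaneous approximation in the operator and Hilbert–Schmidt norms [7], [8] shows that the two requirements are compatible up to constants. For general costs, dynamic programming is available if the couplings are required to be causal [9], [10], which the ball of [1] does not require. Smoothing compares the causal and ordinary distances, but with horizon-dependent constants [11].

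In this paper, we show that the center and the radius can be handled by two controllers designed separately. We are not aware of an earlier result of this kind for general convex costs. It has three features.

- *Generality.* It covers all linear systems with measured disturbances and all nonnegative convex costs, including input constraints; see Section II.
- *Uniformity.* For finitely supported and isotropic Gaussian centers, the loss is independent of the system, the cost, and the horizon; see Sections III and IV-A.
- *Tightness.* For symmetric finitely supported centers, the loss is polylogarithmic in the number of atoms and in the ratio of noise size to radius. It cannot be made an absolute constant; see Section IV-B.

We first construct a causal filter that splits the observed noise into a part that a stochastic controller can handle and a remainder of small energy. We then superpose the two controllers and prove a lower bound on the loss. Finally, we give two applications.

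Several ingredients are borrowed. The correction step of the filter is a sequential form of the transport-entropy inequalities of Marton [12] and Talagrand [13], in the dual form of [14], [15]. Sequential uses of such inequalities appear in [10], [16]. Adding noise to suppress anticipation is also the idea of [11]. Our quantizers use the exponential mechanism [17], combined across scales as in the chaining of mutual information [18]. The lower bound adapts the nested random sets of online load balancing [19].

### A. Mathematical Preliminaries and Notation

Trajectories are written $\mathbf w=(w_0,\dots,w_{T-1})$, with initial segments $\mathbf w_{<t}$ and $\mathbf w_{\le t}$. The norm $\|\cdot\|$ is Euclidean. If $w\sim\mathbb P$, then $a_\#\mathbb P$ is the law of $aw$, and $\mathbb P$ is *symmetric* if $(-1)_\#\mathbb P=\mathbb P$. We set
$$W(\mathbb P,\mathbb Q)=\min_{x\sim\mathbb P,\;y\sim\mathbb Q}\mathbb E\|x-y\|^2,\qquad \mathbb B_\varepsilon(\mathbb P)=\{\mathbb Q:W(\mathbb P,\mathbb Q)\le\varepsilon\},$$
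where the minimum runs over all couplings. Relative entropy is denoted by $\mathrm{KL}$. We write $x\preceq y$ if $\mathbb Ef(x)\le\mathbb Ef(y)$ for all real-valued convex $f$.

## II. Control Distributional Uncertainty

### A. Definition of the control problem

Consider the known system
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad t=0,\dots,T-1,$$
with $x_0$ known, $u_t\in\mathbb R^m$, and $w_t\in\mathbb R^r$. The states are affine in $(\mathbf u,\mathbf w)$, so we absorb the dynamics into the cost.

**Definition 1.** A *cost* is a convex lower semicontinuous function $J:\mathbb R^{mT}\times\mathbb R^{rT}\to[0,\infty]$. A *controller* is a map $\pi:\mathbb R^{rT}\to\mathbb R^{mT}$ whose block $\pi_t$ depends only on $\mathbf w_{<t}$. A *filter* is a map $\mathbf s:\mathbb R^{rT}\to\mathbb R^{rT}$ whose block $s_t$ depends only on $\mathbf w_{\le t}$. Controllers and filters are Borel and grow at most polynomially.

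Past disturbances are thus measured, as happens under state feedback when $D$ has full column rank. With $J^\pi(\mathbf w)=J(\pi(\mathbf w),\mathbf w)$, define
$$V^\pi(\mathbb P,\varepsilon)=\sup_{\mathbb Q\in\mathbb B_{T\varepsilon}(\mathbb P^{\otimes T})}\mathbb E_{\mathbb Q}J^\pi,\qquad V(\mathbb P,\varepsilon)=\inf_\pi V^\pi(\mathbb P,\varepsilon).$$

**Assumption 1.** The center $\widehat{\mathbb P}\ne\delta_0$ has zero mean, and it is finitely supported or equal to $\mathcal N(0,\sigma^2I)$.

This assumption holds throughout. A nonzero mean can be absorbed into $J$. In the finitely supported case, $n$ is the number of atoms and $R$ is their largest norm. We also set $\kappa=R^2/\sigma^2\ge1$, where $\sigma^2$ is the smallest nonzero eigenvalue of the covariance matrix.

### B. The stochastic and the robust problem

The value $V(\widehat{\mathbb P},0)$ is that of a stochastic control problem with known i.i.d. noise. The value $V(\delta_0,\varepsilon)$ is that of a robust control problem with disturbances of mean energy at most $T\varepsilon$, and it does not involve the data.

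**Lemma 1.**

(i) The function $\varepsilon\mapsto V^\pi(\mathbb P,\varepsilon)$ is concave and nondecreasing.

(ii) Let $\mathbb P'$ satisfy Assumption 1, and let $\bar\pi(\mathbf w)=\mathbb E\,\pi(\mathbf w+\mathbf w')$ with $\mathbf w'\sim\mathbb P'^{\otimes T}$. Then $V^{\bar\pi}(\mathbb P,\varepsilon)\le V^\pi(\mathbb P*\mathbb P',\varepsilon)$.

(iii) $V(\widehat{\mathbb P},\varepsilon)\ge\max\{V(\widehat{\mathbb P},0),\,V(\delta_0,\varepsilon)\}$.

*Proof.* Part (i) follows from the convexity of $W(\mathbb P^{\otimes T},\cdot)$. Part (ii) follows from Jensen's inequality, because convolving two laws with a common law does not increase $W$. Part (iii) follows from (i), and from (ii) with $\mathbb P=\delta_0$ and $\mathbb P'=\widehat{\mathbb P}$. ∎

Our goal is to reverse (iii).

**Definition 2.** The factors $\alpha,\beta\ge1$ *separate* $(\widehat{\mathbb P},\varepsilon)$ if, for all $m$, $T$, and $J$,
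$$V(\widehat{\mathbb P},\varepsilon)\le\max\{V(\alpha_\#\widehat{\mathbb P},0),\;V(\delta_0,\beta^2\varepsilon)\}.\tag{1}$$

## III. Split Distributional Uncertainty

Every law in the ambiguity set is that of a nominal trajectory plus a perturbation of small energy. A controller that saw both terms could treat them separately. It sees only their sum, so it has to construct a decomposition of its own, online.

**Definition 3.** The center $\widehat{\mathbb P}$ *splits with constants $(a,b)$ at resolution $\varepsilon_0\ge0$* if the following holds. For all $m$, $T$, $J$, $\lambda>0$, and $c>V(a_\#\widehat{\mathbb P},0)$, there are a controller $\mathbf v$ and a filter $\mathbf s$ such that, for every law $\mathbb Q$ of $\mathbf w$,
$$\mathbb E_{\mathbb Q}\big[J(\mathbf v(\mathbf w),\mathbf s(\mathbf w))+\lambda\|\mathbf w-\mathbf s(\mathbf w)\|^2\big]\le c+\lambda b^2\max\{W(\widehat{\mathbb P}^{\otimes T},\mathbb Q),\,T\varepsilon_0\}.\tag{2}$$

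### A. Two Naive Filters

Let $\widehat{\mathbb P}=\frac12(\delta_{-1}+\delta_1)$. A first attempt is to round each $w_t$ to the nearest atom.

**Example 1.** Let $J=(\sum_tw_t)^2$ and $0<\varepsilon\le2$. Independent signs with mean $\varepsilon/2$ have their law in $\mathbb B_{T\varepsilon}(\widehat{\mathbb P}^{\otimes T})$, and rounding leaves them unchanged. The left side of (2) is then at least $T^2\varepsilon^2/4$, while the right side can be taken linear in $T$.

A second attempt is to transport the conditional law of $w_t$ onto $\widehat{\mathbb P}$ at each step. This fails even when $\mathbb Q$ is known, because the perturbation may anticipate.

**Example 2.** Let $w_t=\hat w_t+\eta\hat w_{t+1}$ with i.i.d. $\hat w_t\sim\widehat{\mathbb P}$. This costs $\eta^2$ per step. But $w_{t-1}$ reveals $\hat w_t$, so the discrepancy between $\widehat{\mathbb P}$ and the conditional law of $w_t$ tends to $2$ as $\eta\downarrow0$.

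### B. Splitting via Randomized Quantization

**Theorem 2 (Causal splitting).**

(i) The center $\mathcal N(0,\sigma^2I)$ splits at resolution $0$ with any constants $a,b>1$ such that $a^{-2}+b^{-2}=1$.

(ii) A finitely supported center splits at resolution $0$ with $(a,b)=(2\kappa,\,7\sqrt\kappa)$.

(iii) Let $\Phi\ge2$ and let $L\ge1$ be an integer. A symmetric finitely supported center splits at resolution $R^2/\Phi^2$ with
$$a=2L-1,\qquad b=21\,L\,\Phi^{1/(L+1)}\ln(n\Phi^2).$$
For $L=1$, symmetry is not needed.

*Proof.* See Appendix B. ∎

The filter performs three operations. It first passes $w_t$ through a noisy quantizer, which turns the transport budget into an entropy budget. It then occasionally replaces the output by one with a lower nominal cost-to-go. Finally, it averages over its own randomness, which by convexity does not increase the cost.

The price of one quantizer is the ratio of its range to its blur. Part (iii) keeps this ratio small by using $L$ quantizers at different scales, each driving its own copy of the stochastic controller. Unlike $\kappa$, the resulting constants do not involve the dimension or the geometry of the data.

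## IV. Stochastic Linear Control Systems

### A. The Separation Principle

**Theorem 3 (Separation).** Let $(a,b,\varepsilon_0)$ be as in any part of Theorem 2. Fix $\theta\in(0,1)$, and set $\alpha=a/\theta$ and $\beta=b/(1-\theta)$. For every horizon and cost, the following hold.

(i) Let $c_s>V(\alpha_\#\widehat{\mathbb P},0)$. Let a controller $\pi_r$ satisfy $J^{\pi_r}(\mathbf w)\le c_r+\Gamma\|\mathbf w\|^2$ for all $\mathbf w$, with $\Gamma>0$. Then one controller $\pi$ satisfies, for all $\mathbb Q$,
$$\mathbb E_{\mathbb Q}J^\pi\le\theta c_s+(1-\theta)\Big(c_r+\Gamma\beta^2\max\{W(\widehat{\mathbb P}^{\otimes T},\mathbb Q),T\varepsilon_0\}\Big).$$

(ii) For every positive $\varepsilon\ge\varepsilon_0$,
$$V(\widehat{\mathbb P},\varepsilon)\le\theta\,V(\alpha_\#\widehat{\mathbb P},0)+(1-\theta)\,V(\delta_0,\beta^2\varepsilon).$$
In particular, $(\alpha,\beta)$ separate $(\widehat{\mathbb P},\varepsilon)$.

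*Proof.* See Appendix C. ∎

In words, suppose that one controller meets a convex specification under the scaled nominal noise, and another meets it under all disturbances of the scaled mean energy. Then a single controller meets it on the whole ambiguity set. Neither of the two original controllers has to be any good at the other's task.

### B. The Price of Separation

One might hope that absolute constants work for all centers, as they do for the isotropic Gaussian. This is false.

**Theorem 4 (Lower bound).** For all integers $K,M\ge2$, there are a symmetric center, uniform on $n\le M^{6K^2}$ points in a suitable dimension, and a radius $\varepsilon$ with
$$\frac{M^K}{2K}\le\frac{R^2}{\varepsilon}\le M^K$$
that have the following property. If $1\le\alpha<K$, $\beta\ge1$, and (1) holds for all horizons and all costs that are squares of seminorms, then
$$\beta^2\ge\frac M2\Big(1-\frac\alpha K\Big).$$

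*Proof.* See Appendix D. ∎

Together, the two theorems describe the trade-off between $\alpha$ and $\beta$.

**Corollary 5.** Consider pairs $(\widehat{\mathbb P},\varepsilon)$ with $\widehat{\mathbb P}$ symmetric and finitely supported and $\Phi=R/\sqrt\varepsilon\ge16$.

(i) Fix $\alpha>1$. Let $p(\alpha)$ be the infimum of all $p\ge0$ such that, for some $C\ge1$, the factors $(\alpha,\,C\Phi^p\ln(n\Phi))$ separate every such pair. Then
$$\frac1{\lfloor\alpha\rfloor+1}\le p(\alpha)\le\frac1{\lceil(\alpha+1)/2\rceil}.$$
These bounds differ by at most a factor of two, and $p(\alpha)=1/2$ for $1<\alpha<2$.

(ii) Every such pair is separated by $\alpha=O(\ln\Phi/\ln\ln\Phi)$ and $\beta=O(\ln^3(n\Phi))$. Conversely, for each $C>0$ there is a sequence of pairs with $\Phi\to\infty$ along which separation with $\beta\le\ln^C(n\Phi)$ forces $\alpha=\Omega(\ln\Phi/\ln\ln\Phi)$.

*Proof.* For the upper bounds, use Theorem 2(iii) in Theorem 3. In (i), take $L=\lceil(\alpha+1)/2\rceil-1$ and $\theta=(2L-1)/\alpha$. In (ii), take $L=\lceil\ln\Phi/\ln\ln\Phi\rceil$ and $\theta=1/2$.

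The pairs of Theorem 4 satisfy $\Phi\le M^{K/2}$ and $\ln(n\Phi)\le7K^2\ln M$. For the lower bound in (i), take $K=\lfloor\alpha\rfloor+1$ and let $M\to\infty$. For (ii), take $M=K^{\lceil4C\rceil+1}$ and let $K\to\infty$. Then $\beta^2=o(M)$, so eventually $\alpha\ge K/2$, while $\ln\Phi$ is of order $K\ln K$. ∎

## V. Applications

### A. Control with an Unknown Radius

The radius is hard to calibrate, because it depends on the unknown noise law. For a large class of costs, the controller does not need it.

Suppose that $J$ is the square of a seminorm of $(\mathbf u,\mathbf w)$. With $x_0=0$ and zero-mean nominal noise, this covers the square of any norm of the trajectory, such as peak deviation or fuel. Let $S=V(\widehat{\mathbb P},0)$ be the stochastic optimum, and let $\Gamma_*=V(\delta_0,1/T)$ be the optimal squared worst-case gain.

**Proposition 6.** For such costs, $V(\widehat{\mathbb P},\varepsilon)\ge S+\Gamma_*T\varepsilon$ for all $\varepsilon\ge0$. Conversely, for each $\eta>0$, a single controller $\pi$ satisfies
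$$V^\pi(\widehat{\mathbb P},\varepsilon)\le C\,(S+\Gamma_*T\varepsilon)+\eta(1+\varepsilon)\qquad\text{for all }\varepsilon\ge\varepsilon_0$$
in each of the following cases.

(i) The center is $\mathcal N(0,\sigma^2I)$, with $C=4$ and $\varepsilon_0=0$.

(ii) The center is finitely supported, with $C=98\kappa^2$ and $\varepsilon_0=0$.

(iii) The center is finitely supported, symmetric or not, and $\Phi\ge2$, with $C=O(\ln^2\Phi\,\ln^2(n\Phi))$ and $\varepsilon_0=R^2/\Phi^2$.

*Proof.* See Appendix E. ∎

If the true noise is i.i.d. with law $\mathbb P$, then $W(\widehat{\mathbb P}^{\otimes T},\mathbb P^{\otimes T})\le T\,W(\widehat{\mathbb P},\mathbb P)$ by [1, Sec. IV-A]. The true cost of $\pi$ therefore obeys the bound at $\varepsilon=\max\{W(\widehat{\mathbb P},\mathbb P),\varepsilon_0\}$, although the designer does not know this number.

### B. Distributionally Robust Trajectory Planning

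The planning problem of [1] constrains the worst case of
$$\mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(g)=\inf_{\zeta\in\mathbb R}\Big\{\zeta+\tfrac1\gamma\,\mathbb E_{\mathbb Q}(g-\zeta)_+\Big\},\qquad\gamma\in(0,1),$$
where $g$ measures the violation of a polyhedral target. We allow any real-valued convex $g(\mathbf u,\mathbf w)$, and we require the inputs to lie in a closed convex set $\mathcal U\subseteq\mathbb R^{mT}$. Write $g^\pi(\mathbf w)=g(\pi(\mathbf w),\mathbf w)$.

**Proposition 7.** Let $(\alpha,\beta)$ separate $(\widehat{\mathbb P},\varepsilon)$, with $\varepsilon>0$. Suppose that two $\mathcal U$-valued controllers $\pi_s,\pi_r$ satisfy
$$\mathrm{CVaR}_{1-\gamma}^{(\alpha_\#\widehat{\mathbb P})^{\otimes T}}(g^{\pi_s})<0,\qquad\sup_{\mathbb Q\in\mathbb B_{T\beta^2\varepsilon}(\delta_0)}\mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(g^{\pi_r})<0.$$
Then some $\mathcal U$-valued controller $\pi$ satisfies
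$$\sup_{\mathbb Q\in\mathbb B_{T\varepsilon}(\widehat{\mathbb P}^{\otimes T})}\mathrm{CVaR}^{\mathbb Q}_{1-\gamma}(g^{\pi})<0.$$

*Proof.* See Appendix F. ∎

## VI. Future Work

We have not closed the factor of two in Corollary 5(i). We also do not know whether Theorem 2(iii) needs symmetry when $L\ge2$. The filter is explicit, but it uses the nominal cost-to-go, and we make no claim about its computational complexity. Output feedback and heavy-tailed centers remain open.

## Appendix

### A. Technical Preliminaries

We use four standard facts.

**(F1)** For Borel $H\ge0$ and $\Lambda>0$,
$$\Lambda\ln\mathbb E_\mu e^{H/\Lambda}=\sup_{\nu:\ \mathrm{KL}(\nu\|\mu)<\infty}\{\mathbb E_\nu H-\Lambda\,\mathrm{KL}(\nu\|\mu)\}.$$

**(F2)** Relative entropy is jointly convex and additive over products. On a finite set,
$$\tfrac12\|\nu-\mu\|_1^2\le\mathrm{KL}(\nu\|\mu)\le\sum_y\frac{(\nu(y)-\mu(y))^2}{\mu(y)}.$$
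If $\ln(\nu/\mu)$ ranges in an interval of length $l$, then $\mathrm{KL}(\nu\|\mu)\le l^2/8$. This is Hoeffding's lemma applied to $\mathbb E_\nu e^{-\ln(\nu/\mu)}=1$.

**(F3)** If $x\preceq y$ are integrable random vectors, they can be coupled so that $\mathbb E[y\mid x]=x$ [20].

**(F4)** If $\mu=\mathcal N(0,s^2I)$, then $W(\mu,\nu)\le2s^2\,\mathrm{KL}(\nu\|\mu)$ for all $\nu$ [13].

For $\theta>0$, define the cost $J_\theta(\mathbf u,\mathbf w)=\theta J(\mathbf u/\theta,\mathbf w/\theta)$, and denote its optimal values by $V_\theta$. Rescaling controllers and using convexity give
$$V_\theta((\theta a)_\#\widehat{\mathbb P},0)=\theta V(a_\#\widehat{\mathbb P},0),\qquad J\Big(\sum_k\mathbf u_k,\sum_k\mathbf w_k\Big)\le\sum_kJ_{\theta_k}(\mathbf u_k,\mathbf w_k)\tag{3}$$
whenever $\theta_k>0$ and $\sum_k\theta_k=1$.

The next lemma is an elementary case of the duality in [21].

**Lemma 8.** If $\varepsilon>0$ and $V(\delta_0,\varepsilon)<c<\infty$, there are a controller $\pi_r$ and numbers $c_r\ge0$, $\Gamma>0$ such that $J^{\pi_r}\le c_r+\Gamma\|\cdot\|^2$ and $c_r+\Gamma T\varepsilon<c$.

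*Proof.* Choose $\pi_r$ with $V^{\pi_r}(\delta_0,\varepsilon)<c$, and set $f(s)=V^{\pi_r}(\delta_0,s/T)$. This function is nonnegative, nondecreasing, concave, and finite at $T\varepsilon>0$. Hence it is finite everywhere and has an affine majorant $c_r+\Gamma s$, with $c_r,\Gamma\ge0$, that is exact at $T\varepsilon$. Point masses give $J^{\pi_r}(\mathbf w)\le f(\|\mathbf w\|^2)$. Finally, increase $\Gamma$ slightly. ∎

### B. Proof of Theorem 2

In Steps 1–4, the center has finite support $\mathcal S$, and $\hat w\sim\widehat{\mathbb P}$. We abbreviate $W=W(\widehat{\mathbb P}^{\otimes T},\mathbb Q)$ and may assume that it is finite.

A *quantizer with weight $a$, range $h$, and blur $\tau$* consists of a finite set $\mathcal Y$, a Borel probability kernel $q(y|w)>0$ from $\mathbb R^r$ to $\mathcal Y$, and labels $\ell(y)\in\mathbb R^r$, such that:

- **(Q1)** $\mathrm{KL}(q(\cdot|w)\,\|\,q(\cdot|w'))\le\|w-w'\|^2/(2\tau^2)$ for all $w\in\mathbb R^r$ and $w'\in\mathcal S$;
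- **(Q2)** $\|\ell(y)\|\le h$ for all $y$;
- **(Q3)** $\ell(Y)\preceq a\hat w$, where $Y$ has law $\mu=\mathbb E\,q(\cdot|\hat w)$.

Its mean label is $\bar\ell(w)=\sum_yq(y|w)\ell(y)$.

**Step 1: One quantizer.** We claim that for all $J$, $\lambda>0$, and $c>V(a_\#\widehat{\mathbb P},0)$, there are a bounded controller $\mathbf v$ and a bounded filter $\mathbf s$ such that, for all $\mathbb Q$,
$$\mathbb E_{\mathbb Q}\Big[J(\mathbf v,\mathbf s)+\lambda\sum_t\|\bar\ell(w_t)-s_t\|^2\Big]\le c+\lambda\Big(\frac{2h}\tau\Big)^2W.\tag{4}$$

*The nominal cost-to-go.* Choose a controller $\pi$ with expected cost less than $c$ under $(a_\#\widehat{\mathbb P})^{\otimes T}$. By (Q3) and (F3), there are laws $\mathbb S_y$ with mean $\ell(y)$ such that $\sum_y\mu(y)\mathbb S_y=a_\#\widehat{\mathbb P}$. For $\mathbf y\in\mathcal Y^T$, let $\mathbf u(\mathbf y)$ be the mean of $\pi$ under $\bigotimes_t\mathbb S_{y_t}$. Its block $u_t$ depends only on $\mathbf y_{<t}$. Set
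$$\phi(\mathbf y)=J\big(\mathbf u(\mathbf y),(\ell(y_t))_t\big).$$
Let $\phi_t(\mathbf y_{<t})$ be the average of $\phi$ over $y_t,\dots,y_{T-1}$, drawn independently from $\mu$. Jensen's inequality gives $\phi_0\le c$. Since $\mu>0$, every $\phi_t$ is finite.

*The correction.* Put $\Lambda=8\lambda h^2$. Given $\mathbf y$, we build a random $\mathbf z\in\mathcal Y^T$ sequentially. At time $t$, let $f=\phi_{t+1}(\mathbf z_{<t},\cdot)$, and let $y^*$ be its first minimizer in a fixed ordering of $\mathcal Y$. Define
$$x=\frac{f(y_t)-f(y^*)}\Lambda\ge0,\qquad p_t=\min\{1,x\}.$$
Using a fresh coin, set $z_t=y^*$ with probability $p_t$, and $z_t=y_t$ otherwise. Let
$$F_t=(1-p_t)f(y_t)+p_tf(y^*)+\tfrac\Lambda2p_t^2.$$
Then $(F_t-f(y^*))/\Lambda$ equals $x-x^2/2$ if $x\le1$, and $1/2$ otherwise. In both cases it is at most $\ln(1+x)$. Hence, for fixed $\mathbf z_{<t}$,
$$\mathbb E_{y_t\sim\mu}\,e^{F_t/\Lambda}\le e^{f(y^*)/\Lambda}(1+\mathbb E_\mu x)\le e^{\mathbb E_\mu f/\Lambda}=e^{\phi_t(\mathbf z_{<t})/\Lambda}.\tag{5}$$

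Averaging over the coins and telescoping gives
$$H(\mathbf y):=\mathbb E\Big[\phi(\mathbf z)+\tfrac\Lambda2\sum_tp_t^2\;\Big|\;\mathbf y\Big]=\phi_0+\mathbb E\Big[\sum_t\big(F_t-\phi_t(\mathbf z_{<t})\big)\;\Big|\;\mathbf y\Big].$$
If $\mathbf y\sim\mu^{\otimes T}$, then $y_t$ is independent of $(\mathbf y_{<t},\mathbf z_{<t})$. Jensen's inequality, followed by (5) for $t=T-1,\dots,0$, therefore yields
$$\mathbb E_{\mu^{\otimes T}}\,e^{H/\Lambda}\le e^{\phi_0/\Lambda}.\tag{6}$$

*The change of measure.* Now let $\mathbf w\sim\mathbb Q$, and draw $y_t\sim q(\cdot|w_t)$ independently given $\mathbf w$. Couple $\mathbf w$ optimally with $\hat{\mathbf w}\sim\widehat{\mathbb P}^{\otimes T}$. The law of $\mathbf y$ is $\nu=\mathbb E\bigotimes_tq(\cdot|w_t)$, while $\mu^{\otimes T}=\mathbb E\bigotimes_tq(\cdot|\hat w_t)$. By (F2) and (Q1),
$$\mathrm{KL}(\nu\|\mu^{\otimes T})\le\frac W{2\tau^2}.$$
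This bound does not require the coupling to be causal. By (F1) and (6),
$$\mathbb E_\nu H\le c+\frac{\Lambda W}{2\tau^2}.\tag{7}$$

*The averaging.* Define $\mathbf v(\mathbf w)=\mathbb E[\mathbf u(\mathbf z)\mid\mathbf w]$ and $s_t(\mathbf w)=\mathbb E[\ell(z_t)\mid\mathbf w]$. These are finite sums, defined for every $\mathbf w$ and independent of $\mathbb Q$. The conditional law of $\mathbf z_{\le t}$ depends only on $\mathbf w_{\le t}$, so $\mathbf v$ is a controller and $\mathbf s$ is a filter. Moreover,
$$J(\mathbf v,\mathbf s)\le\mathbb E[\phi(\mathbf z)\mid\mathbf w],\qquad\|\bar\ell(w_t)-s_t\|\le2h\,\mathbb E[p_t\mid\mathbf w].$$
Since $4\lambda h^2=\Lambda/2$, the integrand in (4) is at most $\mathbb E[H(\mathbf y)\mid\mathbf w]$. Thus (7) proves (4).

**Step 2: Several quantizers.** Take quantizers with parameters $(a_k,h_k,\tau_k)$ for $k=1,\dots,L$, and set $e(w)=w-\sum_k\bar\ell_k(w)$. Suppose that $\mathbb E\|e(\hat w)\|^2\le\delta^2\varepsilon_0$ with $\delta\ge0$. We claim that $\widehat{\mathbb P}$ splits at resolution $\varepsilon_0$ with
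$$a=\sum_ka_k,\qquad b=1+\delta+3\sum_k\frac{h_k}{\tau_k}.\tag{8}$$

Put $b_k=2h_k/\tau_k$ for $k\ge1$ and $b_0=1+\delta+\sum_kh_k/\tau_k$, so that $b=\sum_{k=0}^Lb_k$. By (F2), (Q1), and (Q2),
$$\|\bar\ell_k(w)-\bar\ell_k(w')\|\le\frac{h_k}{\tau_k}\|w-w'\|\qquad\text{for }w'\in\mathcal S.$$
Minkowski's inequality under an optimal coupling then gives
$$\mathbb E_{\mathbb Q}\sum_t\|e(w_t)\|^2\le b_0^2\max\{W,T\varepsilon_0\}.\tag{9}$$

Let $c>V(a_\#\widehat{\mathbb P},0)$ and $\theta_k=a_k/a$. By (3), we may apply Step 1 to the $k$-th quantizer with cost $J_{\theta_k}$, level $\theta_kc$, and penalty $\lambda b/b_k$. Call the result $(\mathbf v^k,\mathbf s^k)$, and let $\mathbf v=\sum_k\mathbf v^k$ and $\mathbf s=\sum_k\mathbf s^k$. By the Cauchy–Schwarz inequality,
$$\|w_t-s_t\|^2\le\frac b{b_0}\|e(w_t)\|^2+\sum_{k=1}^L\frac b{b_k}\|\bar\ell_k(w_t)-s^k_t\|^2.$$
Combining this with (3), (4), and (9), the left side of (2) is at most
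$$c+\lambda b\sum_{k=0}^Lb_k\max\{W,T\varepsilon_0\}.$$
This proves the claim.

**Step 3: Proof of (ii).** Let $\Sigma$ be the covariance of $\widehat{\mathbb P}$, with pseudoinverse $\Sigma^\dagger$. Let $\Pi$ be the Euclidean projection onto the ball of radius $R$ in the range of $\Sigma$. It is nonexpansive and fixes $\mathcal S$. Take $\mathcal Y=\mathcal S$ and
$$q(y|w)=\widehat{\mathbb P}(y)\Big(1+\frac{y^\top\Sigma^\dagger\Pi(w)}{2\kappa}\Big),\qquad\ell(y)=2\kappa y.$$
The bracket lies in $[1/2,3/2]$. Because $\widehat{\mathbb P}$ has zero mean, $q$ is a probability kernel, $\mu=\widehat{\mathbb P}$, and $\bar\ell=\Pi$. For $w'\in\mathcal S$, (F2) gives
$$\mathrm{KL}(q(\cdot|w)\,\|\,q(\cdot|w'))\le\frac{(\Pi(w)-w')^\top\Sigma^\dagger(\Pi(w)-w')}{2\kappa^2}\le\frac{\|w-w'\|^2}{2\kappa^2\sigma^2}.$$
So this quantizer has weight $2\kappa$, range $2\kappa R$, and blur $\kappa\sigma$, and $e=0$ on $\mathcal S$. By (8), we may take $b=1+6\sqrt\kappa\le7\sqrt\kappa$.

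**Step 4: Proof of (iii).** Set
$$\varepsilon_0=R^2/\Phi^2,\qquad\rho=\Phi^{1/(L+1)},\qquad r_k=R\rho^{-k},\qquad\omega=\ln(n\Phi^2)\ge2.$$
For $k=1,\dots,L$, define a kernel into $\mathcal S$ by
$$q_k(y|w)\propto\exp(-\|w-y\|/r_k).$$
As $y$ varies, $\ln\big(q_k(y|w)/q_k(y|w')\big)$ ranges in an interval of length $2\|w-w'\|/r_k$. By (F2), $q_k$ satisfies (Q1) with blur $r_k$.

*Reconstruction errors.* Draw $Y_k\sim q_k(\cdot|\hat w)$, independently given $\hat w$, and let $g_k(y)=\mathbb E[\hat w\mid Y_k=y]$. Then $\|g_k\|\le R$ and $g_k(Y_k)\preceq\hat w$. The normalizing sum of $q_k(\cdot|\hat w)$ is at least $1$, so
$$\mathbb E\,e^{\|\hat w-Y_k\|/r_k}\le n.$$
By the conditional Jensen inequality, the same bound holds with $g_k(Y_k)$ in place of $\hat w$. For $k\ge2$, put $\Delta_k=g_k(Y_k)-g_{k-1}(Y_{k-1})$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\,e^{\|\hat w-g_k(Y_k)\|/(2r_k)}\le n,\qquad\mathbb E\,e^{\|\Delta_k\|/(4r_{k-1})}\le n.$$
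By Markov's inequality,
$$\Pr\big(\|\hat w-g_L(Y_L)\|>2\omega r_L\big)\le\Phi^{-2},\qquad\Pr\big(\|\Delta_k\|>4\omega r_{k-1}\big)\le\Phi^{-2}.\tag{10}$$

*The quantizers.* The first quantizer has kernel $q_1$ and label $g_1$. Its weight is $1$, and $h_1/\tau_1=R/r_1=\rho$. It does not use symmetry.

For $k\ge2$, the $k$-th quantizer has kernel $q_k\otimes q_{k-1}$ on $\mathcal S^2$, whose blur is $r_k/\sqrt2$. Its label at $(y,y')$ is $g_k(y)-g_{k-1}(y')$ if this vector has norm at most $h_k=4\omega r_{k-1}$, and $0$ otherwise. Thus $h_k/\tau_k=4\sqrt2\,\omega\rho$.

We check (Q3) with weight $2$. Since $\widehat{\mathbb P}$ is symmetric, the joint law of $(\hat w,Y_1,\dots,Y_L)$ is invariant under a global sign change. Hence each $g_k$ is odd and $\Delta_k$ is symmetric. So $\Delta_k$ has zero mean on the event $\|\Delta_k\|>h_k$, and Jensen's inequality gives
$$\Delta_k\mathbf 1\{\|\Delta_k\|\le h_k\}\preceq\Delta_k.$$
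Moreover, for convex $f$,
$$\mathbb Ef(\Delta_k)\le\tfrac12\mathbb Ef(2g_k(Y_k))+\tfrac12\mathbb Ef(-2g_{k-1}(Y_{k-1}))\le\mathbb Ef(2\hat w).$$

*The residual.* By telescoping, $e(\hat w)$ is the conditional expectation, given $\hat w$, of
$$\hat w-g_L(Y_L)+\sum_{k=2}^L\Delta_k\mathbf 1\{\|\Delta_k\|>h_k\}.$$
The vectors $\hat w-g_L(Y_L)$ and $\Delta_k$ have norm at most $2R$. By (10) and $r_L=\rho\sqrt{\varepsilon_0}$,
$$\big(\mathbb E\|e(\hat w)\|^2\big)^{1/2}\le2\omega r_L+\frac{2LR}\Phi=(2\omega\rho+2L)\sqrt{\varepsilon_0}.$$
Now (8) gives $a=2L-1$ and
$$b\le1+2L+2\omega\rho+12\sqrt2\,L\omega\rho\le21L\omega\rho.$$

**Step 5: Proof of (i).** We repeat Step 1 with the kernel $q(\cdot|w)=\mathcal N(w,\tau^2I)$, where $\tau^2=(a^2-1)\sigma^2$. It satisfies (Q1) for all $w,w'$, and $\mu=a_\#\widehat{\mathbb P}$.

Choose $\pi$ with $\mathbb E_{\mu^{\otimes T}}J^\pi<c$. By the Vitali–Carathéodory theorem, there are $\eta>0$ and a lower semicontinuous $\phi\ge J^\pi+\eta\|\pi\|$ with $\mathbb E_{\mu^{\otimes T}}\phi\le c$. The partial averages $\phi_t$ are lower semicontinuous by Fatou's lemma. Let $z_t$ attain
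$$F_t=\min_z\big\{\phi_{t+1}(\mathbf z_{<t},z)+\lambda\|y_t-z\|^2\big\}.$$
By induction, $\phi_t(\mathbf z_{<t})$ and $F_t$ are finite. The minimizer can be chosen Borel [22, Thm. 14.37].

Put $\Lambda=2\lambda a^2\sigma^2$ and fix $\mathbf z_{<t}$. For any law $\nu$ of $y_t$, an optimal coupling with $\mu$ and (F4) give
$$\mathbb E_\nu F_t\le\phi_t(\mathbf z_{<t})+\lambda W(\mu,\nu)\le\phi_t(\mathbf z_{<t})+\Lambda\,\mathrm{KL}(\nu\|\mu).$$
By (F1), $\mathbb E_\mu e^{F_t/\Lambda}\le e^{\phi_t(\mathbf z_{<t})/\Lambda}$, as in (5). Hence (6) and (7) hold for
$$H(\mathbf y)=\phi(\mathbf z)+\lambda\|\mathbf y-\mathbf z\|^2=\phi_0+\sum_t\big(F_t-\phi_t(\mathbf z_{<t})\big).$$

Set $\mathbf v=\mathbb E[\pi(\mathbf z)\mid\mathbf w]$ and $\mathbf s=\mathbb E[\mathbf z\mid\mathbf w]$. Applying (7) to $\mathbb Q=\delta_{\mathbf w}$ shows that these expectations exist and grow polynomially. They are causal as in Step 1. Since $\mathbb E[\mathbf y\mid\mathbf w]=\mathbf w$, Jensen's inequality bounds the integrand of (2) by $\mathbb E[H(\mathbf y)\mid\mathbf w]$. Finally,
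$$\frac\Lambda{2\tau^2}=\frac{\lambda a^2}{a^2-1}=\lambda b^2,$$
so (7) gives (2). ∎

### C. Proof of Theorem 3

For (i), apply Definition 3 to the cost $J_\theta$, with $c=\theta c_s$ and $\lambda=\Gamma/(1-\theta)$. This is allowed by (3). Define
$$\pi(\mathbf w)=\mathbf v(\mathbf w)+(1-\theta)\,\pi_r\Big(\frac{\mathbf w-\mathbf s(\mathbf w)}{1-\theta}\Big).$$
This map has polynomial growth, and its block $\pi_t$ depends only on $\mathbf w_{<t}$. So it is a controller. By (3) and the bound on $J^{\pi_r}$,
$$J^\pi(\mathbf w)\le J_\theta(\mathbf v,\mathbf s)+(1-\theta)c_r+\lambda\|\mathbf w-\mathbf s\|^2.$$
Take expectations and use (2), noting that $\lambda b^2=(1-\theta)\Gamma\beta^2$.

For (ii), we may assume that both values on the right are finite. Obtain $\pi_r$ from Lemma 8 at radius $\beta^2\varepsilon$ and apply (i). Then let $c_s$ and $c_r+\Gamma T\beta^2\varepsilon$ approach the two optimal values. ∎

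### D. Proof of Theorem 4

**Step 1: The instance.** Take a complete $M$-ary tree with $K$ levels. Level $j$ has $M^{K-j}$ vertices, so the leaves form level $1$ and the root forms level $K$. Number the vertices $t=0,\dots,T-2$ in order of increasing level, and let $j(t)$ be the level of $t$. This defines the horizon $T$, which satisfies $M^{K-1}\le T\le2M^{K-1}$.

Let $N=T^5$ and $\sigma_j^2=M^{j-K}$, and let $\mathcal E$ be the set of the $2N$ signed coordinate vectors of $\mathbb R^N$. The noise has $K$ blocks, $w=(w^1,\dots,w^K)$. Under $\widehat{\mathbb P}$, they are independent and $w^j$ is uniform on $\sigma_j\mathcal E$. Then
$$n=(2N)^K\le M^{6K^2},\qquad1\le R^2\le2.$$
Set $\varepsilon=2K/(MT)$. The stated bounds on $R^2/\varepsilon$ follow.

Let $\eta=1-\alpha/K\in(0,1)$. If $\eta M<1$, the conclusion follows from $\beta\ge1$, so assume $\eta M\ge1$. For inputs $u_t\in\mathbb R^N$ and $\lambda=K(1-\eta)/\eta$, define
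$$J(\mathbf u,\mathbf w)=\Big(\max_{i\le N}\sum_{t=0}^{T-2}|u_{t+1,i}|\Big)^2+\lambda\sum_{t=0}^{T-2}\big\|w_t^{j(t)}-\sigma_{j(t)}u_{t+1}\big\|^2.$$
This is the square of a seminorm, and it is a trajectory cost for the system $x_{t+1}=w_t$.

**Step 2: The two benchmarks.** The zero controller gives $J\le\lambda\|\mathbf w\|^2$. Hence
$$V(\delta_0,\beta^2\varepsilon)\le\lambda\beta^2T\varepsilon=K^2(1-\eta)\,\frac{2\beta^2}{\eta M}.\tag{11}$$

The controller $u_{t+1}=w_t^{j(t)}/\sigma_{j(t)}$ makes the second term of $J$ vanish. Under i.i.d. noise with law $\alpha_\#\widehat{\mathbb P}$, the first term equals $\alpha^2$ unless two inputs use the same coordinate. That event has probability at most $T^2/N$, and the first term never exceeds $\alpha^2T^2$. Since $T^4/N\le1/M\le\eta$,
$$V(\alpha_\#\widehat{\mathbb P},0)\le K^2(1-\eta)^2(1+\eta)<K^2(1-\eta).\tag{12}$$

**Step 3: An anticipating distribution.** Give the leaves independent uniform labels $\xi_t\in\mathcal E$. Each internal vertex independently selects a uniformly random child and copies its label. Set $w_t^{j(t)}=\sigma_{j(t)}\xi_t$. Draw all other blocks, and $w_{T-1}$, independently from their nominal laws. Call the resulting law $\mathbb Q$.

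To couple $\mathbb Q$ with the center, replace the label of every selected vertex by a fresh uniform one, and keep everything else. Condition on the selections. Following the selections downward from distinct unselected vertices, including the root, leads to distinct leaves. The labels of the unselected vertices are therefore independent and uniform, and the modified trajectory has law $\widehat{\mathbb P}^{\otimes T}$.

Level $j<K$ has $M^{K-j-1}$ selected vertices, and each replacement costs $2\sigma_j^2$ in expectation. Thus
$$W(\widehat{\mathbb P}^{\otimes T},\mathbb Q)\le\frac{2(K-1)}M\le T\varepsilon.$$

**Step 4: The cost under $\mathbb Q$.** Fix any controller and put $d_t=\|\xi_t-u_{t+1}\|$. Let $t_K$ be the root, and let $t_j$ be the child selected by $t_{j+1}$. These $K$ vertices carry the same label. Looking at the coordinate of that label, the first term of $J$ is at least $(K-X)_+^2$, where $X=\sum_jd_{t_j}$.

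The vertex $t_j$ is uniform on level $j$ and depends only on selections made above that level. It is therefore independent of all noise up to the end of level $j$. By causality, it is independent of $(d_t)_{j(t)=j}$. Hence
$$\mathbb E\,d_{t_j}^2=\sigma_j^2\sum_{t:\,j(t)=j}\mathbb E\,d_t^2.$$
So the second term of $J$ has expectation $\lambda\sum_j\mathbb E\,d_{t_j}^2\ge\frac\lambda K\mathbb EX^2$. It follows that
$$V(\widehat{\mathbb P},\varepsilon)\ge\min_{x\ge0}\Big\{(K-x)_+^2+\frac\lambda Kx^2\Big\}=\frac{K^2\lambda}{K+\lambda}=K^2(1-\eta).$$
In view of (11) and (12), inequality (1) forces $2\beta^2\ge\eta M$. ∎

### E. Proof of Proposition 6

Replacing $\pi$ by $s\pi(\cdot/s)$ shows that $V(s_\#\mathbb P,s^2\varepsilon)=s^2V(\mathbb P,\varepsilon)$ for $s>0$. In particular, $V(\delta_0,\varepsilon)=\Gamma_*T\varepsilon$. For any $\pi$ and $\varepsilon'>\varepsilon$, Lemma 1 gives
$$V^\pi(\widehat{\mathbb P},\varepsilon)\ge\Big(1-\frac\varepsilon{\varepsilon'}\Big)S+\frac\varepsilon{\varepsilon'}\,\Gamma_*T\varepsilon'.$$
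Letting $\varepsilon'\to\infty$ proves the lower bound.

Lemma 8 at radius $1/T$ gives $J^{\pi_r}\le c_r+\Gamma\|\cdot\|^2$ with $\Gamma\le\Gamma_*+\eta'$, for any $\eta'>0$. The same rescaling replaces $c_r$ by $s^2c_r$ and leaves $\Gamma$ unchanged, so we may also assume $c_r\le\eta'$. Apply Theorem 3(i) with $\theta=1/2$ and $c_s=4a^2S+\eta'$. For $\eta'$ small enough,
$$V^\pi(\widehat{\mathbb P},\varepsilon)\le2a^2S+2b^2\Gamma_*T\varepsilon+\eta(1+\varepsilon)\qquad\text{for all }\varepsilon\ge\varepsilon_0.\tag{13}$$
Cases (i) and (ii) follow from Theorem 2, with $a=b=\sqrt2$ in the Gaussian case.

For (iii), let $\widetilde{\mathbb P}$ be the law of $\hat w-\hat w'$, where $\hat w'$ is an independent copy of $\hat w$. It is symmetric and has at most $n^2$ atoms, each of norm at most $2R$.

Given a controller $\pi_s$, consider
$$\mathbb E\big[\pi_s(\hat{\mathbf w})-\pi_s(\hat{\mathbf w}')\;\big|\;\hat{\mathbf w}-\hat{\mathbf w}'=\mathbf w\big].$$
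By independence across time, its block $t$ depends only on $\mathbf w_{<t}$. Extending each block by zero off the support gives a controller. Jensen's inequality and the triangle inequality then show that $V(\widetilde{\mathbb P},0)\le4S$.

Apply (13) to $\widetilde{\mathbb P}$, using Theorem 2(iii) with $2\Phi$ in place of $\Phi$ and $L=\lceil\ln(2\Phi)\rceil$. The resolution is at most $R^2/\Phi^2$, and
$$a=O(\ln\Phi),\qquad b=O(\ln\Phi\,\ln(n\Phi)).$$
Lemma 1(ii) converts the resulting controller into one for $\widehat{\mathbb P}$, without increasing the worst-case cost at any radius. ∎

### F. Proof of Proposition 7

Let $G(\zeta,\mathbf u,\mathbf w)=\zeta+\frac1\gamma(g(\mathbf u,\mathbf w)-\zeta)_+$. The first hypothesis gives $\zeta_s$ such that $\mathbb E\,G(\zeta_s,\pi_s(\mathbf w),\mathbf w)<0$ under $(\alpha_\#\widehat{\mathbb P})^{\otimes T}$.

On $\mathbb R\times\mathbb B_{T\beta^2\varepsilon}(\delta_0)$, consider the function $(\zeta,\mathbb Q)\mapsto\mathbb E_{\mathbb Q}G(\zeta,\pi_r(\mathbf w),\mathbf w)$. It is finite, convex and continuous in $\zeta$, and affine in $\mathbb Q$. For $\mathbb Q=\delta_0$, its sublevel sets in $\zeta$ are compact. Under these conditions the infimum over $\zeta$ and the supremum over $\mathbb Q$ commute, by the lopsided minimax theorem [23, Sec. 6.2]. The second hypothesis therefore gives $\zeta_r$ with
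$$\sup_{\mathbb Q\in\mathbb B_{T\beta^2\varepsilon}(\delta_0)}\mathbb E_{\mathbb Q}G(\zeta_r,\pi_r(\mathbf w),\mathbf w)<0.$$

Treat $\zeta$ as an additional input at time $0$, so that every controller chooses it as a constant. Let $C=\max\{|\zeta_s|,|\zeta_r|\}$. Define $J=C+G$ if $\mathbf u\in\mathcal U$ and $\zeta\ge-C$, and $J=\infty$ otherwise. This is a cost in the sense of Definition 1, and both values on the right of (1) are less than $C$. Hence some controller $(\zeta,\pi)$ has worst-case expected cost less than $C$, which gives the CVaR bound.

Since $\varepsilon>0$, every trajectory has positive mass under some law in the ambiguity set. So $J$ is finite along this controller at every trajectory, and $\pi$ takes values in $\mathcal U$. ∎
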